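# ONE PROBABILITY LAW AT EVERY BUDGET: HOW MANY COORDINATES DOES CONSISTENCY COST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many coordinates must be added to a compressed model before one probability law can replace its separate task forecasts? Recent work on Constrained Polynomial Probabilistic Zonotopes (CPPZs) shows that the cost vanishes to leading order, for specially built codes on a very smooth family of strictly convex bodies. We bound the cost for every continuous code and every budget. For $q$ tasks, appending $O(\min\{q\epsilon^{-2},q^2\log(2/\epsilon)\})$ coordinates lets one legal CPPZ meet all positive risk requests met by the separate decoders, up to a factor $1+\epsilon$. The bodies may form any compact family, and the tasks may have different detectors. Linear dependence on $q$ is necessary. The same overhead makes the task-mixture eigenvalue bounds sufficient for arbitrary compact linear tasks, without ellipticity. Together these results extend the known capacity formula to the smoothness threshold of the model, to every source radius and to all context distributions, with convergence uniform over requests.

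## 1 INTRODUCTION

One message can support several good forecasts that no single distribution explains. Each task decoder chooses a center for the inputs consistent with the message, and different losses choose different centers. How much more must the message say before one law serves every task?

Anonymous (2027, Theorem 4.1) gives an asymptotic answer. For a Sobolev ball of very smooth, strictly convex bodies, separate decoders and one prescribed-law CPPZ have the same optimal leading-order risk region. That theorem does not cover finite budgets or given codes, and its onset depends on the request.

Our main result converts any continuous code into a common-law code. The number of added coordinates depends only on the number of tasks and the relative tolerance. We also prove the capacity formula under much weaker assumptions (Table 1).

**Table 1: Comparison with the earlier results.** Sections 3 and 4 define the notation.

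| | Anonymous (2027) | This paper |
|---|---|---|
| Codes covered | constructed sequences | all continuous codes |
| Cost of a common law | lower order as $m\to\infty$ | $N(q,\epsilon)$ coordinates and factor $1+\epsilon$, for every $m$ |
| Bodies and detectors | native family, one detector | any compact family, any continuous detectors |
| Mixture bounds suffice for | two tasks, or elliptic tasks asymptotically | any $q$ compact tasks, at the same cost |
| Capacity: smoothness | $r>s+2+k/2$, integer $s>\beta$ | $r>2+k/2$ |
| Capacity: radius | $\delta<\delta_{\rm geom}$ | every $\delta>0$ |
| Capacity: contexts | smooth positive densities | all Borel probability measures |
| Capacity: convergence | request by request | uniform |

There are two difficulties. First, a fixed-point argument can find, for each input, a task mixture whose decoder serves all tasks, but this mixture need not vary continuously with the input. We replace it by a short game whose transcript is continuous and low-dimensional. Second, different mixtures of linear tasks call for different $m$-dimensional subspaces, and using all of them would multiply the budget. We grow one nested family of subspaces during the game, and the mixture bounds limit its final dimension.

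## 2 RELATED WORK

**Common-law recovery was known to leading order.** The model, the region $C_\delta$, the antipodal lower bound and the separation of coarse geometry from a tail are due to Anonymous (2027). That paper also realizes mixtures of laws through Minkowski's theorem. For a fixed message and several tasks, its equation (11) loses the contrast between task weights, which our appended coordinates reduce to $1+\epsilon$. For linear approximation spaces, convex output constraints can be arbitrarily expensive (DeVore et al., 2026, Theorem 4.7).

**Additive overheads were known for average losses.** Fair PCA handles several trace objectives with a few extra dimensions (Samadi et al., 2018; Tantipongpipat et al., 2019). We use worst-input risks and the continuous codes of DeVore et al. (1989). Adaptive continuous measurements form a different, exponentially stronger model (Ullrich, 2026).

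**The construction adapts tools from optimization.** Averaging responses to changing mixtures is standard (Freund & Schapire, 1999). Our strategies use the barrier of Batson et al. (2012), lazy updates in the spirit of Karmarkar (1984), and the center-of-gravity method (Levin, 1965; Newman, 1965). The additional requirement here is a continuous transcript of small dimension. Growing a subspace from accumulated residual forms resembles online PCA (Karnin & Liberty, 2015).

**The geometric and spectral tools are classical.** We use the duality between variance and enclosing radius (see Lim & McCann, 2022) and rotational smoothing of convex bodies (Schneider, 2013). Our treatment of general context measures follows Birman & Solomyak (1967) and Borzov (1970).

## 3 CPPZ MODELS AND PREDICTION RISK

Let $k\ge2$, and let $\sigma$, $g$ and $\Delta$ be normalized area, the metric and the nonnegative Laplacian on $S^k$. For a convex body $K\subset\mathbb R^{k+1}$ with interior, $P_K$ is its surface area measure normalized to mass one. If its support function $h$ is $C^2$, then
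$$A_h=\nabla^2h+hg\succeq0,\qquad P_K=p_h\sigma,\qquad p_h=\det A_h/Z_h,\qquad Z_h=\int\det A_h\,d\sigma .$$
A *legal support* is a spherical polynomial with $h>0$ and $A_h\succ0$. It determines a legal pure CPPZ with carrier $S^k$, readout $h(u)u+\nabla h(u)$ and law $p_h\sigma$ (Anonymous, 2027, Lemma A.4). Our CPPZ decoders output legal supports.

A *source* is a compact metric space $\mathcal Z$ with bodies $K_z$ whose laws $P_z=P_{K_z}$ are weakly continuous in $z$. Task $i\le q$ has a probability space of contexts $(V_i,\nu_i)$ and a detector $\kappa_i:V_i\times S^k\to[0,1]$, measurable in the first variable and continuous in the second. Its forecast
$$\Phi_iP=\int\kappa_i(\cdot,u)\,dP(u)\in L^2(\nu_i)$$
is affine in $P$, and weak-to-norm continuous by dominated convergence. A continuous code $E:\mathcal Z\to\mathbb R^m$ has risks
$$\rho_i(E)=\inf_{D_i}\sup_z\tfrac12\|\Phi_iP_z-D_i(Ez)\|^2 .$$
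It *meets* a request $R\in[0,\infty)^q$ if $\rho_i(E)\le R_i$ for all $i$. We write $\Delta_q$ for the probability simplex.

### 3.1 THE NATIVE FAMILY

Fix a smooth $h_0>0$ with $A_{h_0}\succeq\kappa_0g$, where $\kappa_0>0$. Let $H\subset L^2(\sigma)$ be the orthogonal complement of the harmonics of degree at most one. Put $E_r=(I+\Delta)^{-r/2}$ and $h_z=h_0+E_rz$, and abbreviate $A_{h_z},p_{h_z},Z_{h_z}$ to $A_z,p_z,Z_z$. We assume only
$$r>2+k/2,\qquad\beta>k,\qquad\delta>0. \tag{1}$$
The inputs are the convex members of the source ball:
$$\mathcal Z_\delta=\{z\in H:\|z\|\le\delta,\ A_z\succeq0\}.$$
This is the whole ball when $\delta$ is at most the radius $\delta_{\rm geom}$ of Anonymous (2027). For $r\le2+k/2$, curvature evaluation is unbounded and no source ball consists of convex bodies.

The set $\mathcal Z_\delta$ is weakly compact and metrizable, and $z\mapsto h_z$ is weak-to-$C^2$ continuous. A compact convex set with differentiable support function is a point or has interior, and $\int h_z\,d\sigma>0$ excludes a point. Hence $\mathcal Z_\delta$ is a source and $\inf Z_z>0$.

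Native tasks use the kernel of $M_\beta^{-1}K_\beta$ as detector. Here $K_\beta=(I+\tau_s\Delta)^{-\beta/2}$, $\tau_s>0$, and $M_\beta$ exceeds the supremum of the continuous positive kernel of $K_\beta$. The forecast is $F(z)=M_\beta^{-1}K_\beta p_z$. The contexts $\nu_i$ are arbitrary Borel probability measures on $S^k$, with absolutely continuous parts $\omega_i\sigma$.

Let $\mathcal R_m$ be the set of requests met by a norm-continuous $m$-coordinate code on $\mathcal Z_\delta$. Let $\mathcal R_m^{\rm CPPZ}$ be the subset met by one CPPZ decoder for all tasks. Put $\mu=r+\beta-2$ and $p=k/(2\mu)$.

## 4 A COMMON LAW COSTS FEW COORDINATES

### 4.1 THE COMMON-LAW THEOREMS

For $0<\epsilon\le1$ and a sufficiently large absolute constant $C_0$, set
$$N(q,\epsilon)=\big\lceil C_0\min\{q\epsilon^{-2},\ q^2\log(2/\epsilon)\}\big\rceil .$$

**Theorem 4.1 (Common law at every budget).** *Take any source, any $q$ tasks and any $m\ge0$. Suppose a continuous $m$-coordinate code meets $R\in(0,\infty)^q$. After appending $N(q,\epsilon)$ continuous coordinates, there is one continuous decoder into legal supports of bounded degree whose output $\widehat h$ satisfies*
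$$\tfrac12\|\Phi_iP_z-\Phi_i(p_{\widehat h}\sigma)\|^2\le(1+\epsilon)R_i\qquad\text{for all }z\text{ and }i .$$

For fixed $q$, a relative loss of any fixed negative power of $m$ therefore costs $O(\log m)$ coordinates. For $q=o(m)$, the choice $\epsilon=(q/m)^{1/3}$ makes both relative costs vanish. In the native family, every budget and every positive request satisfy
$$R\in\mathcal R_m\ \Longrightarrow\ (1+2\epsilon)R\in\mathcal R^{\rm CPPZ}_{m+N(q,\epsilon)} . \tag{2}$$

To describe the limiting region, put $c_b=\operatorname{cof}(A_b)/Z_b$ and $v(b)=1-\|b\|^2/\delta^2$. With $\Lambda$ the Liouville measure on the unit cosphere, define
$$\mathsf h_b(\pi)=\frac{\tau_s^{-\beta}}{M_\beta^2}\left[\frac1{k(2\pi)^k}\int_{S^*S^k}\Big(\sum_i\pi_i\omega_i\,c_b(\xi,\xi)^2\Big)^pd\Lambda\right]^{1/p},$$
$$L_\delta(\pi)=\sup_{b\in\mathcal Z_\delta}v(b)\mathsf h_b(\pi),\qquad C_\delta=\{x\ge0:\pi\cdot x\ge L_\delta(\pi)\ \ \forall\pi\in\Delta_q\}.$$
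Under the assumptions of Anonymous (2027), this is the region found there.

**Theorem 4.2 (Capacity at every radius).** *Under (1), for any finite family of context distributions, there are $\xi_m\to0$ such that*
$$C_\delta+\xi_m\mathbf 1\ \subset\ \frac{2m^{1/p}}{\delta^2}\mathcal R_m^{\rm CPPZ}\ \subset\ \frac{2m^{1/p}}{\delta^2}\mathcal R_m\ \subset\ C_\delta-\xi_m\mathbf 1 .$$

On $S^2$ with $\beta=3$, the smoothness requirement drops from $r>7$ to $r>3$. Curvature matrices may degenerate and context densities may vanish. Singular parts of the contexts do not affect the limit.

### 4.2 THE JOINT CAPACITY CONSTRUCTION

Theorem 4.2 rests on a finite-budget result for linear tasks. Write $G[x]=\langle Gx,x\rangle$ and $G_{b,\pi}=\sum_i\pi_iG_{b,i}$.

**Theorem 4.3 (Mixture bounds suffice for compact tasks).** *Let $B\subset\mathbb R^d$ be compact. Let $G_{b,1},\dots,G_{b,q}$ be compact positive semidefinite operators on a real separable Hilbert space, norm-continuous in $b\in B$. Suppose $R\in(0,\infty)^q$ and*
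$$\tfrac12\lambda_{m+1}(G_{b,\pi})\le\pi\cdot R\qquad(b\in B,\ \pi\in\Delta_q). \tag{3}$$
*Then there is a weakly continuous code of $(b,u)$, $\|u\|\le1$, that includes $b$ and has $m+2d+N(q,\epsilon)$ coordinates. It has one continuous decoder $\widehat u$ with $\frac12G_{b,i}[u-\widehat u]\le(1+\epsilon)R_i$ for all $b,u,i$.*

For $d=0$, Borsuk–Ulam shows that (3) is necessary for $m$ coordinates, even with separate decoders. The mixture spectra thus determine the risk region at every budget, up to the stated overhead.

### 4.3 WHY THE THEOREMS HOLD

**Separate decoders already serve every mixture.** The squared radius of a fiber is the largest variance of a distribution on it, and variance is linear in the loss. Each task mixture therefore has a good center, which is itself a mixture of source laws. The encoder plays a game against these centers and sends the transcript. The decoder averages the centers it names (Appendices A and B).

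**One subspace serves the whole game.** For linear tasks we maintain a decreasing positive form, initially the identity. Each round subtracts a truncated multiple of the announced mixture, enlarging the kernel until it approximates the input. The multiples sum to at most one, so (3) bounds the kernel dimension by $m$ (Appendix C).

**The nonlinear remainder can be transmitted.** After coarse geometry is resolved, the remainder of the density is small in $H^{r-2}$. Sending $o(m)$ of its coefficients makes the rest negligible. This replaces the relative elliptic estimate that required extra smoothness and strict convexity (Appendix D).

## 5 HOW MANY EXTRA COORDINATES ARE NECESSARY?

For small fixed $\epsilon$, the overhead in Theorems 4.1 and 4.3 has the optimal order in $q$.

**Proposition 5.1 (Cost of a common law).** *For $q=3n$, there are a source, $q$ tasks and a positive request $R$ met with zero coordinates, with the following property. Every continuous code with fewer than $q/6$ coordinates, decoded to one probability law, has some risk at least $\frac{16}9R_i$.*

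*Proof.* For $a\le n$ and $j\in\mathbb Z_3$, choose even continuous functions $\psi_{aj}:S^k\to[0,1]$ with disjoint supports, each equal to one on a pair of antipodal caps. Let $\sigma_{aj}$ be the uniform law on that pair. For $z\in(\Delta_3)^n$, Minkowski's theorem (Appendix B.2) makes $P_z=n^{-1}\sum z_{aj}\sigma_{aj}$ the law of a body.

Task $(a,j)$ has one context and detector $\frac13+\psi_{aj}-\frac13\sum_{j'}\psi_{aj'}$. Its forecast is $\frac13+(z_{aj}-\frac13)/n$. Guessing $z_{aj}=\frac12$ meets $R_{aj}=1/(8n^2)$. The three detectors of a block sum to one, so any single law yields guesses with $\sum_j\widehat z_{aj}=1$.

Map the point $\sum_at_aj_a$ of the join $\mathbb Z_3^{*n}$ to the input with blocks $\bar z+(t_a/\max t)(e_{j_a}-\bar z)$, where $\bar z$ is the barycenter. If an $m$-coordinate code is constant on no orbit, centering and normalizing its three values gives an equivariant map to the free $\mathbb Z_3$-sphere $S^{2m-1}$. The join is $(n-2)$-connected, so Dold's theorem (Matoušek, 2003, Theorem 6.2.6) forces $2m-1>n-2$.

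For $m<n/2$, one fiber therefore contains all three vertices in some block. One guess in that block is at most $\frac13$, giving risk at least $2/(9n^2)$. □

**Proposition 5.2 (Cost of attaining the mixture bounds).** *For $q=9j$, there are linear tasks satisfying (3) with $d=0$ and $m=5j$ for which every continuous code with fewer than $m+q/9$ coordinates has some risk at least $\frac54R_i$.*

*Proof.* As in Anonymous (2027, Appendix D.6), take three lines at angles $0,\pi/3,2\pi/3$. Place a copy in each of $3j$ orthogonal planes, and let the $G_i$ be the projections onto the lines. Every mixture has trace one, so (3) holds with $R_i=1/(10j)$. A code with fewer than $6j$ coordinates identifies two unit antipodes $\pm u$. Some plane carries energy at least $1/(3j)$, and one of its lines carries at least three quarters of this. That task has risk at least $1/(8j)$. □

## 6 DISCUSSION AND LIMITATIONS

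The cost of a common law is controlled by the number of tasks and the tolerance. Smoothness and spectral asymptotics are needed only to evaluate the limiting region.

We do not know the optimal dependence on $\epsilon$, or whether a finite overhead permits $\epsilon=0$. Theorem 4.2 gives no rate for $\xi_m$. Our decoded law approximates a mixture of source laws, so its body need not belong to the source family. In its narrower range, Anonymous (2027) also obtains recovery inside the source ball before filtering, Lipschitz bounds and bit counts. We do not extend those conclusions, and we give no estimate of polynomial degree or computation.

## A CONTINUOUS MINIMAX WITH A SHORT TRANSCRIPT

We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998). Semialgebraic maps do not increase dimension, and a family of sets of dimension at most $a$ over a base of dimension $b$ has dimension at most $a+b$.

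Decoders are defined on the image of the code. On a compact space, a continuous function that is constant on the fibers of a continuous code is a continuous function of that code.

**Lemma A.1 (General position).** *If $\Sigma\subset\mathbb R^M$ is a semialgebraic cone of dimension at most $n$, some linear $\Gamma:\mathbb R^M\to\mathbb R^n$ vanishes at no nonzero point of $\Sigma$. Every semialgebraic set of dimension at most $n$ is mapped injectively into $\mathbb R^{2n+1}$ by some linear map.*

*Proof.* The pairs $(x,\Gamma)$ with $x\in\Sigma$, $\|x\|=1$ and $\Gamma x=0$ have dimension at most $(n-1)+n(M-1)<nM$. Their projection therefore misses some $\Gamma$. For the second claim, apply the first to the cone over the difference set. □

Consider a game of $T$ rounds. In round $s$, the player announces $\pi_s\in\Delta_q$ and receives a reply $\ell_s\in[0,\infty)^q$ with $\pi_s\cdot\ell_s\le1$. At the end, the player announces $\alpha\in\Delta_T$. The *transcript* is $w=(\pi_1,\dots,\pi_T,\alpha)$.

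**Lemma A.2 (Short transcripts).** *For $0<\epsilon\le1$, there are $n\le C\min\{q\epsilon^{-2},q^2\log(2/\epsilon)\}$, with $C$ absolute, and a strategy with $T\le n$ such that:*

1. *each announcement is a continuous function of the earlier replies;*
2. *$\sum_s\alpha_s\ell_s\le(1+\epsilon)\mathbf 1$;*
3. *all transcripts lie in one semialgebraic set $\mathcal T\subset(\Delta_q)^T\times\Delta_T$ of dimension at most $n$.*

*Proof.* Steps 1–3 give the first bound on $n$, and Step 4 gives the second.

**1. A barrier that tolerates approximate weights.** Put
$$\eta=\epsilon/20,\qquad D=q/\eta,\qquad c=e^{7\eta}<2,\qquad T=\lceil q/\eta^2\rceil .$$
Define $d_i(0)=D$, $a_i(s)=d_i(s-1)+c$ and $d_i(s)=a_i(s)-\ell_{s,i}$. For a positive vector $a$, let
$$W_i(a)=\frac{a_i^{-2}}{\sum_ja_j^{-2}}+\frac2{a_i}.$$
Announce $\pi_s=W(\widetilde a)/\|W(\widetilde a)\|_1$, where Step 2 supplies $\widetilde a$ with $|\log(\widetilde a_i/a_i(s))|\le\eta$. We claim that
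$$d_i(s)>0,\qquad\sum_i1/d_i(s)\le\eta. \tag{4}$$
This holds at $s=0$. Assume it at $s-1$, and write $a=a(s)$ and $\ell=\ell_s$. Then $W(a)\le e^{4\eta}W(\widetilde a)$ and $\|W(\widetilde a)\|_1\le1+2\eta e^\eta\le e^{3\eta}$. Hence
$$X+2Y\le c,\qquad X=\frac{\sum_i\ell_ia_i^{-2}}{\sum_ia_i^{-2}},\qquad Y=\sum_i\frac{\ell_i}{a_i}.$$
Since $c<2$, we get $Y<1$ and $X\le c(1-Y)$. Thus $d_i(s)>0$, and
$$\sum_i\Big(\frac1{d_i(s)}-\frac1{a_i}\Big)\le\frac X{1-Y}\sum_ia_i^{-2}\le c\sum_ia_i^{-2}\le\sum_i\Big(\frac1{d_i(s-1)}-\frac1{a_i}\Big).$$
This proves (4). Take $\alpha$ uniform. Positivity of $d_i(T)$ gives $T^{-1}\sum_s\ell_{s,i}<c+D/T\le1+\epsilon$.

**2. Continuous lazy updates.** Put $\xi=\eta/q$ and define the clocks
$$U_i(s)=\xi s+\sum_{j\le s}\log\frac{a_i(j)}{d_i(j-1)},\qquad V_i(s)=\xi s+\sum_{j<s}\log\frac{a_i(j)}{d_i(j)} .$$
Both are known before round $s$ and increase by at least $\xi$ per round. They satisfy $a_i(s)=De^{U_i(s)-V_i(s)}$.

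Let $\chi$ be the continuous staircase that vanishes on $[0,\eta]$, rises linearly by $\eta$ on each ramp $(j\eta,j\eta+\xi)$, $j\ge1$, and is constant between ramps. Then $0\le x-\chi(x)\le\eta$. The choice
$$\widetilde a_i=De^{\chi(U_i(s))-\chi(V_i(s))}$$
is therefore continuous and has the required accuracy.

**3. Counting dimensions.** By (4) and $\log(1+x)\le x$,
$$\sum_iU_i(T)\le\eta T+c\eta T\le3\eta T,$$
$$\sum_i\big(V_i(T)-U_i(T)\big)=\sum_i\log\frac D{a_i(T)}\le D\eta-q=0 .$$
A clock visits each open ramp at most once, and a clock ending at $x$ visits at most $x/\eta$ ramps. So at most $6T$ of the $2qT$ clock values lie on ramps.

Consequently the array $(e^{\chi(U_i(s))},e^{\chi(V_i(s))})_{i,s}$ lies in $[1,e^{3\eta T}]^{2qT}$ and has at most $6T$ entries outside a fixed finite set. Such arrays form a finite union of boxes of dimension at most $6T$. The transcript is a rational function of the array, which proves the lemma with $n=6T$.

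**4. A strategy for high accuracy.** Give $\Delta_q$ normalized Lebesgue measure. Put $f_0=3$ and
$$f_s(\pi)=\min\{3,\pi\cdot\ell_1,\dots,\pi\cdot\ell_s\},\qquad v_s=\int(f_s-1)_+\,d\pi,\qquad v_*=(\epsilon/8)^q .$$
Announce the continuous choice
$$\pi_{s+1}=\frac{\int\pi\,(f_s-1)_+\,d\pi+(v_*-v_s)_+\mathbf 1/q}{\max\{v_s,v_*\}} .$$
If $v_s\ge v_*$, the convex body $\{(\pi,y):1\le y\le f_s(\pi)\}$ has centroid $(\pi_{s+1},\bar y)$ with $\bar y>1$. The new constraint $y\le\pi\cdot\ell_{s+1}$ removes this centroid. A half-space containing the centroid holds at least $1/e$ of the volume (Grünbaum, 1960), so $v_{s+1}\le(1-1/e)v_s$. Hence $v_T<v_*$ for a fixed $T=O(q\log(2/\epsilon))$.

Suppose $f_T(\pi^0)\ge1+\epsilon/2$. Concavity and nonnegativity give $f_T\ge1+\epsilon/8$ on $(1-\epsilon/8)\pi^0+(\epsilon/8)\Delta_q$, so $v_T\ge v_*$, a contradiction. The minimax theorem now yields $\min_\alpha\max_i\sum_s\alpha_s\ell_{s,i}<1+\epsilon/2$. Announce the unique minimizer of
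$$\max_i\sum_s\alpha_s\ell_{s,i}+\tfrac\epsilon2\|\alpha\|_2^2 .$$
It is continuous in the replies and satisfies property 2. Take $\mathcal T=(\Delta_q)^T\times\Delta_T$ and $n=qT$. □

## B COMMON-LAW RECOVERY: PROOF OF THEOREM 4.1

### B.1 ONE MIXTURE OF SOURCE LAWS

Put $\eta=\epsilon/4$ and $\|P-P'\|_\pi^2=\sum_i\pi_i\|\Phi_iP-\Phi_iP'\|^2/(2R_i)$.

**1. A center for each fiber and mixture.** Fix $y\in E(\mathcal Z)$ and $\pi\in\Delta_q$. For a probability measure $\varrho$ on the compact fiber $E^{-1}(y)$, let
$$P_\varrho=\int P_z\,d\varrho,\qquad\operatorname{Var}_\pi(\varrho)=\int\|P_z-P_\varrho\|_\pi^2\,d\varrho .$$
For each task, the variance of $\Phi_iP_z$ is at most its mean squared distance from any point. It is therefore at most $2\rho_i(E)\le2R_i$, and $\operatorname{Var}_\pi(\varrho)\le1$.

The variance is weakly continuous, so it has a maximizer $\varrho$. For $z$ in the fiber,
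$$\operatorname{Var}_\pi\big((1-t)\varrho+t\delta_z\big)=(1-t)\operatorname{Var}_\pi(\varrho)+t(1-t)\|P_z-P_\varrho\|_\pi^2 .$$
The derivative at $t=0$ is nonpositive, so $\|P_z-P_\varrho\|_\pi^2\le1$ throughout the fiber. Approximating $\varrho$ gives a finite mixture of source laws with squared distance below $1+\eta$ on the fiber.

**2. Continuous centers.** The same finite mixture works for all $(y',\pi')$ near $(y,\pi)$. Otherwise a sequence of violating inputs would have a limit point in $E^{-1}(y)$ violating the strict inequality. A finite partition of unity on $E(\mathcal Z)\times\Delta_q$ and convexity now give fixed inputs $z_1,\dots,z_M$ and a continuous map $\lambda(y,\pi)\in\Delta_M$ with
$$\|P_z-P^{\lambda(Ez,\pi)}\|_\pi^2\le1+\eta,\qquad P^\lambda=\sum_j\lambda_jP_{z_j}. \tag{5}$$

**3. The appended coordinates.** On input $z$, play Lemma A.2 at tolerance $\eta$ with replies
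$$\ell_{s,i}=\frac{\|\Phi_iP_z-\Phi_iP^{\lambda(Ez,\pi_s)}\|^2}{2R_i(1+\eta)} .$$
They are admissible by (5), and the transcript is continuous in $z$ by induction. Append its image in $\mathbb R^{2n+1}$ from Lemma A.1. The decoder recovers the transcript and forms $\bar\lambda=\sum_s\alpha_s\lambda(Ez,\pi_s)$. By convexity,
$$\tfrac12\|\Phi_iP_z-\Phi_iP^{\bar\lambda}\|^2\le(1+\eta)^2R_i<(1+\epsilon)R_i. \tag{6}$$

### B.2 ONE LEGAL PROBABILITY OBJECT

Minkowski's theorem states that a finite measure on $S^k$ with barycenter zero, not concentrated on a great subsphere, is the area measure of a convex body, unique up to translation. Area measures are weakly continuous in the Hausdorff metric (Schneider, 2013, Sections 4.2, 8.1 and 8.2). Let $K^\lambda$ have area measure $P^\lambda$ and centroid zero.

The map $\lambda\mapsto K^\lambda$ is continuous. Indeed, the projection areas $\frac12\int|u\cdot e|\,dP^\lambda$ are bounded below uniformly in $\lambda$ and unit $e$. The volumes are bounded above by the isoperimetric inequality. The length of a chord times the projection area along it is at most $k+1$ times the volume, so the diameters are bounded. If $\lambda_j\to\lambda$, every Hausdorff limit point of $K^{\lambda_j}$ has area measure $P^\lambda$. It thus has interior and centroid zero, and equals $K^\lambda$.

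Let $\varphi_L$ be the probability density on $SO(k+1)$ proportional to $(k+1+\operatorname{tr}O)^L$, and put
$$h^L_\lambda(u)=\frac1L+\int\varphi_L(O)\,h_{K^\lambda}(O^{-1}u)\,dO .$$
For fixed $e\in S^k$, invariance of Haar measure shows that $O_0\mapsto h_\lambda^L(O_0e)$ is a polynomial of degree at most $L$. Functions with this property form a finite-dimensional rotation-invariant space, so they are spherical polynomials of bounded degree.

The integral is a nonnegative support function. Hence $h^L_\lambda\ge1/L$ and $A_{h^L_\lambda}\succeq g/L$, so $h_\lambda^L$ is legal. It is also continuous in $\lambda$.

As $L\to\infty$, equicontinuity gives $h^L_\lambda\to h_{K^\lambda}$ uniformly in $(\lambda,u)$. Weak continuity of area measures and compactness of $\Delta_M$ then give uniform convergence of all forecasts. For large $L$, the gap in (6) absorbs this error. Output $\widehat h=h^L_{\bar\lambda}$. □

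## C SHARED CAPACITY: PROOF OF THEOREM 4.3

**1. Reduce to polynomial matrices.** Divide $G_{b,i}$ by $2R_i$. By homogeneity, (3) becomes $\lambda_{m+1}(G_{b,\pi})\le1$. Put $\eta=\epsilon/20$. By compactness, choose a finite-rank orthogonal projection $P_0$ with $\|G_{b,i}^{1/2}(I-P_0)\|\le\eta$ for all $b,i$.

On its range, Stone–Weierstrass gives symmetric matrices, polynomial in $b$, between $P_0G_{b,i}P_0+\frac\eta2I$ and $P_0G_{b,i}P_0+\eta I$. Multiply them by $(1-\eta)/(1+\eta)$, rename them $G_{b,i}$, and replace $u$ by $P_0u$. On $B$ we now have
$$G_{b,i}\succ0,\qquad\lambda_{m+1}(G_{b,\pi})\le1-\eta\quad\text{for all }i,\pi. \tag{7}$$
It suffices to obtain root errors at most $1+2\eta$ for these matrices, because
$$\eta+(1+2\eta)\sqrt{(1+\eta)/(1-\eta)}\le\sqrt{1+\epsilon}.$$
Let $C_G=\max_{b,i}\|G_{b,i}\|$, $\zeta=\eta^3/C_G^2$ and $\psi(x)=(1-x/\zeta)_+$.

**2. Answer one mixture.** Play Lemma A.2 at tolerance $\eta$, starting with $S_0=I$. In round $s$, write
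$$G=G_{b,\pi_s},\qquad X=G^{-1/2}S_{s-1}G^{-1/2},\qquad y=G^{1/2}u,\qquad\phi(t)=\langle\min(X,t)y,y\rangle .$$
The function $\phi$ is concave and bounded, with $\phi(0)=0$. Let $t_s$ be the unique maximizer of $\phi(t)-t-\eta t^2/2$ on $t\ge0$. Define
$$S_s=G^{1/2}(X-t_s)_+G^{1/2},\qquad x_s=G^{-1/2}\psi\big((X-t_s)_+\big)y. \tag{8}$$
Since $S_{s-1}-S_s=G^{1/2}\min(X,t_s)G^{1/2}$,
$$0\preceq S_s\preceq S_{s-1},\qquad S_{s-1}-S_s\preceq t_sG_{b,\pi_s}. \tag{9}$$
Comparison with $t=0$ gives $t_s\le\phi(t_s)=S_{s-1}[u]-S_s[u]$. Telescoping yields
$$\sum_st_s\le\|u\|^2\le1. \tag{10}$$
The right derivative at the maximizer is nonpositive, so $\|1_{(t_s,\infty)}(X)y\|^2\le1+\eta t_s\le1+\eta$. We also have $0\le1-\psi((x-t)_+)\le1_{\{x>t\}}$ and $x\psi(x)^2\le\zeta$. Therefore
$$G_{b,\pi_s}[u-x_s]\le1+\eta,\qquad S_s[x_s]\le\zeta C_G. \tag{11}$$
Reply with $\ell_{s,i}=G_{b,i}[u-x_s]/(1+\eta)$. A unique maximizer on the compact interval $[0,1]$ depends continuously on the data. By induction, all these quantities are continuous in $(b,u)$.

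**3. Average inside one subspace.** Put $\bar x=\sum_s\alpha_sx_s$. Convexity, Lemma A.2, (9) and (11) give
$$G_{b,i}[u-\bar x]\le(1+\eta)^2,\qquad S_T[\bar x]\le\zeta C_G .$$
By (9) and (10), $I-S_T\preceq\sum_st_sG_{b,\pi_s}\preceq G_{b,\bar\pi}$ for some $\bar\pi\in\Delta_q$. By (7), $S_T$ has at most $m$ eigenvalues below $\eta$. Thus
$$P=(I-S_T/\eta)_+$$
has rank at most $m$. Set $\widehat u=P\bar x$. Since $(I-P)^2\preceq S_T/\eta$,
$$G_{b,i}[\bar x-\widehat u]\le C_G\cdot\zeta C_G/\eta=\eta^2 .$$
The root error of $\widehat u$ is therefore at most $1+2\eta$ for every task.

**4. Transmit the reconstruction.** Let $B'\supset B$ be the set of all $b\in\mathbb R^d$ satisfying (7). It is semialgebraic. Matrix inverses, square roots and positive parts are semialgebraic, so the recursion for $S_s$ in (8) makes $P$ a semialgebraic function of
$$(b,w,t)\in B'\times\mathcal T\times\{t\in[0,1]^T:\textstyle\sum_st_s\le1\}.$$
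The rank bound in Step 3 holds on this entire set. The union of the ranges of $P$ is thus a semialgebraic cone of dimension at most $m+d+2n$. Lemma A.1 gives one linear map $\Gamma$ into $\mathbb R^{m+d+2n}$ that is injective on each range.

Send $b$, the embedded transcript, $t$ and $\Gamma\widehat u$. The first three determine $P$, and the last then determines $\widehat u\in\operatorname{ran}P$. The length is at most $m+2d+5n+1$. The code is a continuous function of $(b,P_0u)$, hence weakly continuous. □

## D NATIVE CAPACITY: PROOF OF THEOREM 4.2

Put $t=r-2>k/2$, so that $\mu=t+\beta$. The map $\mathsf D=(\nabla^2+g)E_r$ is bounded from $L^2$ to tensor fields of class $H^t$, and $A_z=A_0+\mathsf Dz$. Constants below may depend on the fixed model and on $q$.

### D.1 A WEYL LAW FOR ARBITRARY CONTEXTS

Let $c$ be a continuous symmetric tensor field, and let $\nu$ be a finite positive Borel measure with absolutely continuous part $\omega\sigma$. Define $\mathsf T_{c,\nu}:L^2(\sigma)\to L^2(\nu)$ by $\mathsf T_{c,\nu}u=M_\beta^{-1}K_\beta(c:\mathsf Du)$. Put $G_{c,\nu}=\mathsf T_{c,\nu}^*\mathsf T_{c,\nu}$ and
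$$\mathcal W(c,\nu)=\frac{\tau_s^{-\beta}}{M_\beta^2}\left[\frac1{k(2\pi)^k}\int_{S^*S^k}\big(\omega\,c(\xi,\xi)^2\big)^pd\Lambda\right]^{1/p}.$$

**Lemma D.1.** *The singular values satisfy*
$$s_n\big(K_\beta:H^t\to L^2(\nu)\big)\le C\|\nu\|^{1/2}n^{-\mu/k},\qquad s_n(\mathsf T_{c,\nu})\le C\|c\|_\infty\|\nu\|^{1/2}n^{-\mu/k}. \tag{12}$$
*Moreover, $n^{1/p}\lambda_n(G_{c,\nu})\to\mathcal W(c,\nu)$ uniformly on sets of pairs that are compact for the supremum and total variation norms.*

*Proof.* **1. The embedding into $L^2(\nu)$.** We show that $H^k\to L^2(\nu)$ has $s_n\le C\|\nu\|^{1/2}/n$, and $s_n=o(1/n)$ if $\operatorname{supp}\nu$ is null. Using finitely many charts, it suffices to work on the unit cube.

On a cube $Q$, the scaled Sobolev–Poincaré inequality gives
$$\sup_Q|f-f_Q|^2\le C|Q|\int_Q|\nabla^kf|^2,$$
where $f_Q$ is the projection onto polynomials of degree below $k$. Subdivide half-open dyadic cubes as long as $|Q|\nu(Q)>\lambda$. The resulting piecewise polynomial has squared $L^2(\nu)$ error at most $C\lambda\|f\|_{H^k}^2$.

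Let $a(v)\le1$ be the total volume of the dyadic cubes of volume $v$ that meet $\operatorname{supp}\nu$. At most $\min\{a(v)/v,\ v\|\nu\|/\lambda\}$ of these cubes are subdivided. Summing over dyadic $v$ bounds the rank by $C(1+(\|\nu\|/\lambda)^{1/2})$. For null support, $a(v)\to0$ and the rank is $o(\lambda^{-1/2})$. Both claims follow.

**2. Factorization.** The embedding $H^a\to H^{a'}$ has $s_n=O(n^{-(a-a')/k})$ for $a>a'$. The product inequality for singular values, applied along
$$L^2\xrightarrow{\mathsf D}H^t\to L^2\xrightarrow{c\,:}L^2\xrightarrow{K_\beta}H^\beta\to H^k\to L^2(\nu),$$
gives (12). It gives $o(n^{-\mu/k})$ when the support is null.

**3. The limit.** We use the Birman–Solomyak law (Ponge, 2023, Eq. (1.7) of the arXiv version). A classical pseudodifferential operator of order $-\mu<0$ on a closed $k$-manifold, with principal symbol $a$, satisfies
$$n^{\mu/k}s_n\to\Big[\frac1{k(2\pi)^k}\int|a|^{k/\mu}d\Lambda\Big]^{\mu/k}.$$
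No ellipticity is required. This proves the stated limit for smooth $c$ and smooth positive densities. By Step 2 and Ky Fan's inequality, adding a measure with null support leaves it unchanged. The resulting pairs are dense, by inner regularity of the singular part.

Suppose $(c,\nu)$ and $(c',\nu')$ lie in a bounded set and are within $\zeta\le1$ of each other. The operator $\mathsf T_{c,\nu}$ is linear in $c$, and $G_{c,\nu}\preceq G_{c,\nu'}+G_{c,|\nu-\nu'|}$. Ky Fan's inequality and (12) therefore give
$$s_{n+2j}(\mathsf T_{c,\nu})\le s_n(\mathsf T_{c',\nu'})+C\sqrt\zeta\,j^{-\mu/k},$$
and the same bound with the pairs exchanged. Cover a compact set by finitely many $\zeta$-balls centered in the dense class. Take $j=\lceil\vartheta n\rceil$, and let $n\to\infty$, then $\zeta\to0$, then $\vartheta\to0$. Since $p<1$, the function $\mathcal W$ is uniformly continuous on bounded sets, and the claim follows. □

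From now on, write $G_{b,i}=G_{c_b,\nu_i}$. The fields $c_b$, $b\in\mathcal Z_\delta$, form a compact set in the supremum norm. Hence
$$\sup_{b\in\mathcal Z_\delta,\ \pi\in\Delta_q}\big|n^{1/p}\lambda_n(G_{b,\pi})-\mathsf h_b(\pi)\big|\to0. \tag{13}$$

### D.2 LINEARIZATION WITH A TRANSMITTED REMAINDER

Fix $0<\gamma<t-k/2$. Let $\Pi_J$ project onto harmonics of degree at most $J\ge1$, and put $H_J=\ker\Pi_J\subset H$. Sobolev embedding gives
$$\|\mathsf Du\|_\infty\le C\|u\|_{H^{-\gamma}}\le C_1J^{-\gamma}\|u\|\qquad(u\in H_J). \tag{14}$$
Take $J$ so large that $\theta=2C_1\delta J^{-\gamma}/\kappa_0<1$. Define
$$b(z)=(1-\theta)\Pi_Jz,\qquad u(z)=z-\Pi_Jz,\qquad B_J=b(\mathcal Z_\delta).$$
Then $v(b(z))\ge\max\{\theta,v(z)\}$ and $\|u(z)\|^2\le\delta^2v(b(z))$. We also have $\|z-b(z)-u(z)\|\le\theta\delta$ and
$$\|A_z-A_{b(z)}\|_\infty\le CJ^{-\gamma}. \tag{15}$$

**Lemma D.2.** *Let $b\in B_J$ and $u\in H_J$ with $\|u\|^2\le\delta^2v(b)$. Then $b+u\in\mathcal Z_\delta$. If $z\in\mathcal Z_\delta$ and $\|z-b-u\|\le\theta\delta$, then*
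$$\operatorname{Rem}(z,b,u)=p_z-p_b-c_b:\mathsf Du$$
*has $H^t$ norm at most $CJ^{-\gamma}$.*

*Proof.* Orthogonality gives $\|b+u\|\le\delta$. Write $b=b(z')$. By (14),
$$A_{b+u}=\theta A_0+(1-\theta)A_{z'}+\mathsf D\big(u-(1-\theta)u(z')\big)\succeq(\theta\kappa_0-2C_1\delta J^{-\gamma})g=0 .$$

For the remainder, apply in charts the product estimate (Kato & Ponce, 1988)
$$\|f_1f_2\|_{H^t}\le C\big(\|f_1\|_\infty\|f_2\|_{H^t}+\|f_1\|_{H^t}\|f_2\|_\infty\big).$$
Since $t>k/2$, the space $H^t$ is an algebra. The map $z\mapsto\det A_z$ is thus bounded and Lipschitz from the ball into $H^t$, and $\|\det A_z-\det A_{b+u}\|_{H^t}\le C\theta$.

Every term of $\det A_{b+u}-\det A_b-\operatorname{cof}(A_b):\mathsf Du$ is a product of factors bounded in $H^t$, at least two of which are entries of $\mathsf Du$. In each term of the product estimate, at least one such entry is measured in the supremum norm. By (14),
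$$\|\det A_z-\det A_b-\operatorname{cof}(A_b):\mathsf Du\|_{H^t}\le CJ^{-\gamma}.$$
Integrating and using (14) again gives $|Z_z-Z_b|\le CJ^{-\gamma}$. The normalizers are bounded below, so division proves the claim. □

In particular, $B_J\subset\mathcal Z_\delta$. If a norm-continuous code $E$ meets $R>0$, then $z\mapsto E(b(z))$ is weakly continuous. By (15), it meets $(1+o(1))R$ as $J\to\infty$. Theorem 4.1 now gives (2).

### D.3 COMPLETING THE CAPACITY PROOF

Fix $a$ with $\mu/(\mu+\gamma)<a<1$. Take $J=\lfloor m^{a/k}\rfloor$ and $n=\operatorname{rank}\Pi_J\asymp m^a$. Let $Q$ be a rank-$n$ orthogonal projection in $H^t$ onto leading singular directions of $K_\beta:H^t\to L^2(\sum_i\nu_i)$. By (12) and Lemma D.2,
$$\|K_\beta(I-Q)\operatorname{Rem}\|_{L^2(\nu_i)}\le CJ^{-\gamma}n^{-\mu/k}=o(m^{-\mu/k}). \tag{16}$$
All error terms below are uniform in the background, the mixture and the request.

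**Necessity.** Let $E$ have $m$ coordinates and meet $R$. Fix $b\in B_J$ and $\pi$. By min–max, $H_J$ contains a subspace of dimension $m+n+1$ on which $G_{b,\pi}[u]\ge\lambda_{m+2n+1}(G_{b,\pi})\|u\|^2$. On its sphere of radius $\delta\sqrt{v(b)}$, apply Borsuk–Ulam to
$$u\mapsto\big(E(b+u),\ Q\operatorname{Rem}(b+u,b,u)\big)\in\mathbb R^{m+n}.$$
For the resulting antipodes, equality of codes gives $\frac18\|F(b+u)-F(b-u)\|^2_{L^2(\nu_i)}\le R_i$. Equality of the projected remainders and (16) then give
$$\sqrt{2\pi\cdot R}\ge\delta\sqrt{v(b)\lambda_{m+2n+1}(G_{b,\pi})}-o(m^{-\mu/k}).$$
By (15) and $v(b(z))\ge v(z)$, we have $\sup_{b\in B_J}v(b)\mathsf h_b(\pi)\ge L_\delta(\pi)-o(1)$. Together with (13), this yields
$$(2/\delta^2)m^{1/p}\,\pi\cdot R\ge L_\delta(\pi)-o(1),$$
which is the outer inclusion.

**Sufficiency.** Fix $\xi>0$. Since $L_\delta$ is bounded, we can choose $0<\epsilon\le1$ with $(L_\delta+\xi)/(1+\epsilon)^3\ge L_\delta+\xi/2$ on $\Delta_q$. For $x\in C_\delta$, put
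$$R=\frac{\delta^2m^{-1/p}}{2(1+\epsilon)^3}(x+\xi\mathbf 1),\qquad m'=m-3n-2N(q,\epsilon).$$
By (13), the operators $\delta^2v(b)G_{b,i}$ on $B_J$ satisfy (3) at budget $m'$ for all large $m$, independently of $x$.

Apply Theorem 4.3 to the weakly continuous input $\big(b(z),\,u(z)/(\delta\sqrt{v(b(z))})\big)$, and rescale its reconstruction. With $m'+2n+N(q,\epsilon)$ coordinates, the decoder obtains $b=b(z)$ and $\widehat u$ such that
$$\tfrac12G_{b,i}[u(z)-\widehat u]\le(1+\epsilon)R_i .$$
Append the $n$ coordinates of $Q\operatorname{Rem}(z,b(z),u(z))$. They are weakly continuous, because the remainder is bounded in $H^t$ and weak-to-$C^0$ continuous. By (16), the forecast
$$M_\beta^{-1}K_\beta\big(p_b+c_b:\mathsf D\widehat u+Q\operatorname{Rem}\big)$$
has root error at most $\sqrt{2(1+\epsilon)R_i}+o(m^{-\mu/k})$ for task $i$. Since $R_i\ge\delta^2\xi m^{-1/p}/16$, this code meets $(1+\epsilon)^2R$ for large $m$.

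Theorem 4.1 adds $N(q,\epsilon)$ coordinates, bringing the total to $m$, and gives one legal CPPZ decoder meeting $(1+\epsilon)^3R$. Hence
$$C_\delta+\xi\mathbf 1\subset(2/\delta^2)m^{1/p}\mathcal R_m^{\rm CPPZ}$$
for all $m$ beyond a threshold independent of the request. Letting $\xi$ decrease slowly to zero completes the proof. □
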